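# A Fourth-Moment Proof that the Subgradient Algorithm has Bounded Pseudo-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith proved that the anytime subgradient algorithm on the simplex has pseudo-regret $O(1/\Delta)$ against i.i.d cost vectors in the unit ball, where $\Delta$ is the smallest positive suboptimality gap. We give a short proof of their theorem that needs no concentration inequality and no worst-case regret bound. It consists of one derivative, one fourth moment and one integral. It gives a smaller bound under weaker hypotheses, and applies to any polytope.

## 1 Introduction and Related Work

Imagine a courier who divides each day's parcels among several routes and learns every route's delay in the evening. If the delays are arbitrary, she can keep her total over $N$ days within $O(\sqrt N)$ of the best single route. If they come from a fixed distribution, she would like to abandon the slow routes after a bounded expected loss. An algorithm that does both, without being told which case it faces, is called *universal*.

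Formally, on turn $n$ we choose a point $x_n$ of the simplex, then see a cost vector $a_n\in\mathbb R^d$ and pay $a_n\cdot x_n$. Subgradient methods have $O(\sqrt N)$ regret against any bounded sequence of costs [Zinkevich 2003]. For i.i.d costs, Huang et al. [2017] obtained bounded regret for follow-the-leader on polytopes with a unique optimal vertex, and Mourtada and Gaïffas [2019] showed that Hedge is universal. Anderson and Leith [2019a, Theorem 2] then showed that the lazy anytime subgradient algorithm is universal, with a bound free of the dimension. This is the theorem we reprove.

We know of three earlier proofs. The original cuts time into one block per suboptimality gap. It applies the Banach space martingale inequality of Pinelis [1994], integrates a piecewise tail bound in each block, and recombines the blocks with three summation lemmas. The shortest is in the revised paper [Anderson and Leith 2019b], which has different constants. It uses the worst-case regret theorem for the early turns, and for the later turns keeps the Pinelis inequality and the sum over gaps. The third [Anderson and Leith 2020] adds angle estimates for normal cones in order to treat polytopes.

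Our proof uses none of these tools. It studies one random variable per turn, namely the largest gap among the vertices that receive positive weight. This variable bounds the excess cost of the turn, and it never lies strictly between $0$ and $\Delta$. As a result a single fourth-moment estimate controls both early and late turns, for all the gaps at once.

Several ingredients are borrowed. The splitting of the unprojected action into drift and noise is due to Anderson and Leith. So is the observation that projection discards vertices with large gap: our Lemma 1 recasts Lemmas 2 and 3 of [2019a] and proves them directly. Our Lemma 2 is the vector form of the computation in Cantelli's proof of the strong law of large numbers (see [Durrett 2019, Section 2.3]). A change of regime after order $1/\Delta^2$ turns appears in the earlier proofs and in Mourtada and Gaïffas [2019]. Our contribution is to show that these elementary facts suffice.

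Section 3 contains the whole proof. The remaining parts are optional: Section 4 treats polytopes, and Appendix A recovers the constants of the revised paper.

## 2 Terminology and Notation

Let $\|\cdot\|$ be the Euclidean norm, $e_1,\dots,e_d$ the standard basis, and $x(j)$ the $j$th coordinate of $x\in\mathbb R^d$. The simplex $\mathcal S$ is the convex hull of $e_1,\dots,e_d$. For compact convex $\mathcal X$, the point of $\mathcal X$ nearest to $y$ is $P_{\mathcal X}(y)$.

The cost vectors $a_1,a_2,\dots$ are independent with common mean $a$. Number the coordinates so that $e_1$ minimises $a\cdot x$ over $\mathcal S$, and put

$$\Delta_j=a\cdot(e_j-e_1),\qquad \Delta=\min\{\Delta_j:\Delta_j>0\},\qquad \Delta_{\max}=\max_j\Delta_j .$$

Gaps may coincide and several vertices may be optimal. We assume some gap is positive, since otherwise every action is optimal. The constants $L$ and $R$ below are positive.

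The *pseudo-regret* after $N$ turns is

$$\mathbb E\Big[\sum_{n=1}^N a_n\cdot x_n\Big]-N\,a\cdot e_1=\sum_{n=1}^N\mathbb E\big[a\cdot(x_n-e_1)\big].$$

The two sides agree because $x_n$ is a function of $a_1,\dots,a_{n-1}$ and hence independent of $a_n$. All our bounds hold for every $N$.

## 3 Pseudo-Regret

We study the following algorithm.

> **Algorithm 1: Anytime Subgradient.** Fix a compact convex $\mathcal X\subset\mathbb R^d$ and $\eta>0$. Play $x_1=P_{\mathcal X}(0)$. For $n\ge1$ play
> $$x_{n+1}=P_{\mathcal X}(y_{n+1}),\qquad y_{n+1}=-\frac{\eta}{\sqrt n}(a_1+\dots+a_n).$$

**Theorem 1** (Anderson and Leith [2019a, Theorem 2]). *Let the cost vectors be i.i.d with mean $a$, and let $\|a_i\|\le L$ and $\|a_i-a\|\le R$. For every $\eta>0$, Algorithm 1 on the simplex has pseudo-regret at most*

$$\Delta_{\max}+\frac{18}{\Delta}\left(\frac1{\eta^2}+4R^2e^{-1/(2\eta^2R^2)}\right).$$

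It is easier to prove a stronger statement.

**Theorem 2.** *Let the cost vectors be independent with mean $a$ and $\mathbb E\|a_i-a\|^4\le R^4$. For every $\eta>0$, Algorithm 1 on the simplex has pseudo-regret at most*

$$\Delta_{\max}+\frac3\Delta\left(\frac1\eta+2R\right)^2 .$$

Separate the drift from the noise by writing

$$y_{n+1}=-\eta\sqrt n\,a+\eta\,\varepsilon_n,\qquad \varepsilon_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad \xi_i=a-a_i. \tag{1}$$

Let $g_n$ be the largest gap in use on turn $n+1$:

$$g_n=\max\{\Delta_j: x_{n+1}(j)>0\}.$$

Then $a\cdot(x_{n+1}-e_1)=\sum_jx_{n+1}(j)\Delta_j\le g_n$. The first lemma bounds $g_n$ in terms of the noise, and the second bounds the noise.

**Lemma 1.** $\ \sqrt n\,g_n\le x_{n+1}(1)/\eta+\sqrt2\,\|\varepsilon_n\|$.

*Proof.* Write $x=x_{n+1}$ and $y=y_{n+1}$, and suppose $x(j)>0$. For small $t\ge0$ the point $x+t(e_1-e_j)$ lies in $\mathcal S$, so it is no closer to $y$ than $x$ is. Differentiating the squared distance at $t=0$ gives $(x-y)\cdot(e_1-e_j)\ge0$. By (1) and Cauchy–Schwarz,

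$$\eta\sqrt n\,\Delta_j-\sqrt2\,\eta\|\varepsilon_n\|\le y\cdot(e_1-e_j)\le x\cdot(e_1-e_j)\le x(1).\qquad\square$$

**Lemma 2.** $\ \mathbb E\|\varepsilon_n\|^4\le3R^4$.

*Proof.* Expand

$$n^2\|\varepsilon_n\|^4=\sum_{i,j,k,\ell\le n}(\xi_i\cdot\xi_j)(\xi_k\cdot\xi_\ell).$$

By independence, a term has mean zero if some index occurs exactly once. In every other term the four indices form two matching pairs, so there are at most $3n^2$ such terms. Each has mean at most $\mathbb E\big[\|\xi_i\|\|\xi_j\|\|\xi_k\|\|\xi_\ell\|\big]\le R^4$, by the AM–GM inequality. $\square$

*Proof of Theorem 2.* Put $K=1/\eta+2R$. Since $x_{n+1}(1)\le1$ and $\sqrt2\cdot3^{1/4}<2$, the two lemmas and the triangle inequality in $L^4$ give

$$\big(\mathbb E\,g_n^4\big)^{1/4}\le \frac K{\sqrt n}.$$

We use this twice. First, $\mathbb E\,g_n\le K/\sqrt n$ by Jensen's inequality. Second, $g_n$ is either zero or at least $\Delta$, so $g_n\le g_n^4/\Delta^3$. Hence

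$$\mathbb E\,g_n\le\min\left\{\frac K{\sqrt n},\ \frac{K^4}{\Delta^3n^2}\right\}.$$

The right-hand side decreases in $n$, so its sum is at most its integral over $(0,\infty)$. Splitting the integral at $T=K^2/\Delta^2$ gives

$$\sum_{n=1}^\infty\mathbb E\,g_n\le\int_0^T\frac{K}{\sqrt t}\,dt+\int_T^\infty\frac{K^4}{\Delta^3t^2}\,dt=\frac{2K^2}\Delta+\frac{K^2}\Delta. \tag{2}$$

This covers every turn except the first, which contributes at most $\Delta_{\max}$. $\square$

*Proof of Theorem 1.* Theorem 2 applies. The inequality $1\le u+e^{-u}$ at $u=1/(2\eta^2R^2)$ gives

$$3\left(\frac1\eta+2R\right)^2\le\frac6{\eta^2}+24R^2\le\frac{18}{\eta^2}+24R^2e^{-1/(2\eta^2R^2)}.$$

This is the required bound, with $24$ in place of $72$. $\square$

In particular, if $\|a_i\|\le L$ we may take $R=2L$. Any $\eta$ proportional to $1/L$, which is the usual worst-case tuning, then gives pseudo-regret $O(L^2/\Delta)$ in every dimension.

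## 4 Beyond the Simplex

Lemma 1 works by moving weight from a vertex in use to an optimal vertex. This is possible in any polytope $\mathcal P$. Let $D$ be its diameter and $\|\mathcal P\|=\max\{\|x\|:x\in\mathcal P\}$. Fix a vertex $v^*$ minimising $a\cdot x$ and measure pseudo-regret against it. Define $\Delta$ and $\Delta_{\max}$ as before from the vertex gaps $\Delta_v=a\cdot(v-v^*)$.

**Theorem 3.** *For cost vectors as in Theorem 2, Algorithm 1 on $\mathcal P$ has pseudo-regret at most*

$$\Delta_{\max}+\frac{3D^2}{\Delta}\left(\frac{\|\mathcal P\|}\eta+\frac{4R}3\right)^2 .$$

*Proof.* Write $x=x_{n+1}$ and $y=y_{n+1}$. Say a vertex $v$ is in use if it has positive weight in some expression of $x$ as a convex combination of vertices. Let $g_n$ be the largest gap of a vertex in use. Then $a\cdot(x-v^*)\le g_n$, and $g_n$ is either zero or at least $\Delta$.

If $v$ is in use then $x+t(v^*-v)\in\mathcal P$ for small $t\ge0$. As in Lemma 1,

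$$\eta\sqrt n\,\Delta_v-\eta D\|\varepsilon_n\|\le y\cdot(v^*-v)\le x\cdot(v^*-v)\le D\|\mathcal P\|.$$

Since $3^{1/4}<4/3$, Lemma 2 gives $(\mathbb E\,g_n^4)^{1/4}\le K/\sqrt n$ for $K=D(\|\mathcal P\|/\eta+4R/3)$. The rest of the proof of Theorem 2 is unchanged. $\square$

For $0\in\mathcal P$, $\|a_i\|\le L$ and $\eta=D/(2L)$, the bound is at most $LD+(12L^2+16LR+6R^2)D^2/\Delta$. The corresponding coefficients in [Anderson and Leith 2020, Theorem 2] are $62$, $31\sqrt{\pi/2}$ and $15$.

## Appendix A: The Revised Constants

For independent cost vectors with mean $a$, $\|a_i\|\le L$ and $\|a_i-a\|\le R$, Theorem 2 of [Anderson and Leith 2019b] bounds the pseudo-regret on the simplex by

$$\sqrt2L+\frac{(1+2\eta^2L^2)L}6+\frac{3/\eta^2+6L^2+72R^2e^{-1/(2\eta^2R^2)}}\Delta. \tag{3}$$

For some parameters this is smaller than the bound in our Theorem 2. Our argument gives it too, if we keep the factor $x_{n+1}(1)$ in Lemma 1.

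**Theorem 4.** *Under these hypotheses, the bound (3) holds even with its middle term removed.*

*Proof.* Put $s=1/\eta$ and $m=\min\{L,R\}$. Then $\mathbb E\|\xi_i\|^2\le m^2$ and $\|\xi_i\|\le2m$. Independence gives $\mathbb E\|\varepsilon_n\|^2\le m^2$. In the expansion of Lemma 2, the $n$ terms with all indices equal have mean at most $4m^4$. The $3n(n-1)$ terms with two distinct pairs have mean at most $m^4$. Hence $\mathbb E\|\varepsilon_n\|^4\le4m^4$.

Let $p=x_{n+1}(1)$. Since $\Delta_1=0$,

$$a\cdot(x_{n+1}-e_1)\le(1-p)g_n\le(1-p)g_n^4/\Delta^3 .$$

On $[0,1]$ we have $p(1-p)\le1/4$ and $p(1-p)^{1/4}\le(4^4/5^5)^{1/4}<0.54$. Multiply Lemma 1 by $1-p$ and take expectations. Separately, multiply it by $(1-p)^{1/4}$ and take $L^4$ norms. The two estimates give

$$\mathbb E\big[a\cdot(x_{n+1}-e_1)\big]\le\min\left\{\frac A{\sqrt n},\ \frac{B^4}{\Delta^3n^2}\right\},\qquad A=\frac s4+\sqrt2\,m,\quad B=0.54s+2m.$$

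Integrating as in (2), with $T=B^2/\Delta^2$, bounds the sum over $n\ge1$ by $(2AB+B^2)/\Delta$. Since $4.7sm\le1.4s^2+4m^2$,

$$2AB+B^2\le0.6s^2+4.7sm+10m^2\le2s^2+14m^2 .$$

For $u=s^2/(2m^2)$ we have $4-u\le e^{3-u}\le36e^{-u}$. Multiplying by $2m^2$ gives $8m^2\le s^2+72m^2e^{-u}$. Therefore

$$2AB+B^2\le3s^2+6m^2+72m^2e^{-s^2/(2m^2)}\le3s^2+6L^2+72R^2e^{-s^2/(2R^2)}.$$

Finally, the first turn contributes at most $\Delta_{\max}\le\sqrt2L$. $\square$
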